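# Optimal Stratification with Convex Strata: A Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Monte-Carlo integration of a noisy function from $n$ evaluations at adaptively chosen points. Carpentier and Munos (2013) showed that one can compete with the best partition in a fixed dyadic tree, paying $n^{-1/3}w^{2/3}$ for each stratum of measure $w$. We ask whether the same guarantee holds against all partitions into convex strata. Up to logarithmic factors, it does on every convex domain of dimension $d\le 5$. It fails in every dimension $d\ge6$: on the Euclidean ball, the best factor that can replace $n^{-1/3}$ is $n^{-(d+7)/(7d+1)}$. From dimension $11$ on, it fails on every convex domain. The lower bounds hold for all algorithms, and the upper bound is attained in mean squared error by an unbiased estimate.

## 1. Introduction

The aim of this paper is to find out how large a class of stratifications a Monte-Carlo algorithm can adapt to.

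Let $\mathcal N$ be a partition of the domain, whose strata $S$ have measures $w_S$ and standard deviations $\sigma_S$. An oracle that knows the $\sigma_S$ obtains the variance $\Sigma_{\mathcal N}^2/n$, where $\Sigma_{\mathcal N}=\sum_S w_S\sigma_S$. For a fixed partition, the allocation of the oracle can be learned (Etoré and Jourdain, 2010; Carpentier, Munos and Antos, 2015). With $K$ equal strata, the cost of learning it is of order $K^{1/3}n^{-4/3}$ (Carpentier and Munos, 2012). This cost is measured in pseudo-risk, a proxy for the mean squared error.

Carpentier and Munos (2013) also learn the partition. Their algorithm MC-ULCB competes with every partition in a given dyadic tree, at a cost of order $n^{-4/3}\sum_S w_S^{2/3}$. Adapting to the partition thus costs only logarithmic factors, and they motivate the result by the richness of this class.

The tree, however, fixes the shapes of the strata before sampling starts. Other methods choose them from the data. Etoré et al. (2011) adapt the directions of stratification. Chopin, Wang and Gerber (2025) grow a decision tree, and prove rates for particular classes of noiseless functions. In experimental design, Noarov et al. (2025) obtain square-root regret for a given finite family of overlapping groups. Dyadic boxes, slabs, leaves of oblique decision trees and Voronoi cells are all convex, so it is natural to compete with all convex partitions at once. We know of no earlier upper bound for this class, and of no lower bound on the cost of learning the shapes of the strata.

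**Contributions:** Let
$$\beta_d=\min\Big(\frac13,\ \frac{d+7}{7d+1}\Big),$$
which equals $1/3$ exactly when $d\le5$.

- We prove that on the ball, no algorithm competes with all convex partitions at a cost smaller than $n^{-1-\beta_d}\sum_S w_S^{2/3}$. Adaptation therefore has a polynomial price when $d\ge6$. A second example shows that the price is polynomial on every convex domain, including the cube, when $d\ge11$.
- We give an algorithm that attains the exponent $\beta_d$ on every convex domain, up to a factor $\log^{4/3}n$. The exponent for the ball is thus exact in every dimension.

Section 2 sets up the problem. Section 3 states the lower bounds. Section 4 presents the algorithm and discusses the results. All proofs are in the Supplementary Material.

## 2. Preliminaries

### 2.1 The function

Let $\mathcal X\subset\mathbb R^d$, $d\ge2$, be a convex body, and let $\nu$ be the uniform probability measure on it. The problem is affine invariant. By John's theorem we may assume that $\mathcal X$ lies between the centred balls of radii $1$ and $d$.

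At time $t\le n$, the learner chooses a point $X_t\in\mathcal X$, using the past and possibly a random seed. It observes $Y_t=F(X_t,\epsilon_t)$, whose law given $X_t$ and the past depends only on $X_t$.

**Assumption 1.** The function $F$ takes values in $[0,1]$.

We write $g(x)$ and $s^2(x)$ for the mean and variance of an observation at $x$. The target is $\mu=\int g\,d\nu$. No smoothness is assumed. The letters $c,C$ denote positive constants that depend only on $d$, as do the constants in $\asymp$. We take $n\ge n_0(d)$ throughout.

### 2.2 Notations for convex partitions

A *convex partition* $\mathcal N$ is a finite family of disjoint convex subsets of $\mathcal X$ of positive measure, which cover $\mathcal X$ up to a null set. For a stratum $S$, let $w_S=\nu(S)$. Let $\mu_S$ and $\sigma_S^2$ be the mean and variance of an observation at a uniform point of $S$. We set
$$\Sigma_{\mathcal N}=\sum_{S\in\mathcal N}w_S\sigma_S,\qquad G_{\mathcal N}=\sum_{S\in\mathcal N}w_S^{2/3}\ge1 .$$

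### 2.3 Performance of an algorithm and point of comparison

The *risk* of an algorithm with output $\hat\mu_n$ is $R_n=\mathbb E(\hat\mu_n-\mu)^2$. An algorithm may also return a data-dependent convex partition, with $T_S\ge1$ sample points in stratum $S$ and $\sum_S T_S=n$. Its *pseudo-risk* is then $L_n=\sum_S w_S^2\sigma_S^2/T_S$.

Theorem 2 of Carpentier and Munos (2013) implies that, with high probability, the pseudo-risk of MC-ULCB is at most $n^{-1}\min_{\mathcal N}(\Sigma_{\mathcal N}+rG_{\mathcal N})^2$. There, $r$ is of order $n^{-1/3}$ up to logarithms, and the minimum is over the partitions in the tree. We study the inequality
$$R_n\le\frac1n\,\inf_{\mathcal N\text{ convex}}\big(\Sigma_{\mathcal N}+rG_{\mathcal N}\big)^2 .\tag{1}$$
Let $r_n(\mathcal X)$ be the infimum of the $r\ge0$ for which some algorithm satisfies (1) for every $F$ obeying Assumption 1.

## 3. Lower bounds

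### 3.1 A family of hard functions

Let $B,E_1,\dots,E_M$ be disjoint measurable subsets of $\mathcal X$ with $\nu(E_i)\ge v$, and suppose that
$$q:=(nv)^{-2}\le\tfrac12 .$$
Draw $\theta$ from the density $\varphi(\theta)\propto(\theta-\frac14)^2(\frac34-\theta)^2$ on $[\frac14,\frac34]$. Independently, draw independent Bernoulli variables $\xi_1,\dots,\xi_M$ of parameter $q$. Observations in $B$ are Bernoulli of parameter $\theta$. Observations in $E_i$ equal $\xi_i$, and all others equal $0$.

An oracle that knows $\xi$ spends essentially its whole budget on $B$. A learner must either take a sample away from $B$ to inspect $E_i$, or remain uncertain about $\xi_i$. The value of $q$ makes both options cost about $n^{-2}$.

**Lemma 1.** Let $\Sigma=\nu(B)\sqrt{\theta(1-\theta)}$. For every algorithm, on average over $(\theta,\xi)$,
$$\mathbb E\Big[R_n-\frac{\Sigma^2}n\Big]\ge\frac{\frac3{16}\nu(B)^2M-C}{n^2}.$$

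The proof is in Appendix A.

### 3.2 Main result

**Theorem 1.**

(i) For every convex body, $r_n(\mathcal X)\ge c\,n^{-1/3}$.

(ii) If $\mathcal X$ is the ball and $d\ge6$, then $r_n(\mathcal X)\ge c\,n^{-(d+7)/(7d+1)}$. Moreover, for every algorithm there are a function $F$ and a convex partition $\mathcal N$ with $G_{\mathcal N}\le C$ such that
$$R_n\ge\frac{\Sigma_{\mathcal N}^2}{n}+c\,n^{-1-\beta_d}.\tag{2}$$
For algorithms that return a convex partition, the same holds with $\mathbb EL_n$ in place of $R_n$.

(iii) For every convex body with $d\ge11$, $r_n(\mathcal X)\ge c\,n^{-23/73}$.

Note that $23/73<1/3$. The proof is in Appendix B.

## 4. A matching algorithm

### 4.1 Additional definitions

Set $\bar n=n/\log n$ and $r=\bar n^{-\beta_d}$. A *level* is a number $a=2^{-j}\in[1/n,1]$, with $j$ an integer. We attach to it the measure $v_a=(\bar nra^2)^{-3/2}$.

Fix a set $\mathcal H$ of at most $n^C$ closed half-spaces with the following property. For every closed half-space $H$, there are $H^-,H^+\in\mathcal H$ such that
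$$H^-\cap\mathcal X\subset\operatorname{int}H,\qquad H\cap\mathcal X\subset H^+,\qquad \nu(H^+\setminus H^-)\le n^{-2}.$$
Such a set is obtained by rounding coefficients, since a slab of width $t$ has measure at most $Ct$. A *grid polytope* is the intersection of $\mathcal X$ with finitely many members of $\mathcal H$.

For a measurable $A\subset\mathcal X$, define
$$\operatorname{core}_v(A)=A\cap\bigcap\{H\text{ closed half-space}:\ \nu(A\setminus H)\le v\}.$$
The intersection of half-spaces is a floating body, or Tukey depth region (see Nagy, Schütt and Werner, 2019).

A *sketch* is a list of pairwise disjoint sets, called *pieces*. It is specified by:

- a level $a$;
- a list of grid polytopes, whose union we call $O$;
- a second list of grid polytopes $P$, each marked as giving one of the pieces $P$, $P\setminus O$ or $\operatorname{core}_{2v_a}(P\setminus O)$.

The *size* of the sketch is one plus the total number of polytopes and half-spaces listed. There are at most $n^{C\ell}$ sketches of size $\ell$.

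Suppose each piece is labelled by a stratum of $\mathcal N$. A point is *uncovered* if it lies in no piece. It is *mislabelled* if it lies in a piece but not in the stratum labelling that piece. The next result is the geometric part of the upper bound.

**Proposition 1.** Let $\mathcal N$ be a convex partition, let $\rho=rG_{\mathcal N}$, and let $a\ge\rho$ be a level. There is a labelled sketch of size at most $C\rho\bar na^2$ such that
$$\nu(\text{uncovered})\le C\rho/a,\qquad \nu(\text{mislabelled})\le\rho a .$$

The proof is in Appendix D.

### 4.2 Sampling scheme

An *expert* $e$ consists of:

- a measurable domain $D_e\subset\mathcal X$;
- simple functions $m_e:D_e\to[0,1]$ and $b_e:D_e\to(0,\infty)$, which are its guesses for the mean and for the sampling density;
- a rate $\gamma_e>0$ with $\gamma_e\le b_e^2/4$ on $D_e$;
- an initial weight $\pi_e\in(0,1]$.

Consider finitely many experts whose domains cover $\mathcal X$. Let $\phi(z)=\min(z,2z^2)$ and start from the weights $W_e=\pi_e$. Each round goes as follows.

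1. Set $\omega_e(x,z)=\frac{W_e}{1+W_e}\,\phi\big(z/b_e(x)\big)$ for $x\in D_e$, and $\omega_e(x,z)=0$ otherwise. Let $\bar p(x)>0$ be the unique solution of $\sum_e\omega_e(x,\bar p(x))=1$.
2. If $\int\bar p\,d\nu\le1$, set $Q=0$ and $p=\bar p/\int\bar p\,d\nu$. Otherwise choose $Q\in(0,1]$ so that $p=\min(\bar p,1/Q)$ has integral $1$.
3. Let $m(x)$ be the average of the $m_e(x)$ with weights proportional to $\omega_e(x,p(x))$.
4. Draw $X$ with density $p$ with respect to $\nu$, observe $Y$, and record $\int m\,d\nu+(Y-m(X))/p(X)$.
5. For each $e$ with $X\in D_e$, multiply $W_e$ by $1+\gamma_e\Delta_e$, where
$$\Delta_e=\phi\Big(\frac{p(X)}{b_e(X)}\Big)\Big(Q^2-\frac{(Y-m_e(X))^2}{p(X)^2}\Big).$$

The output $\hat\mu_n$ is the mean of the $n$ recorded values.

Experts that are active on part of the domain go back to Freund et al. (1997). The multiplicative update is that of Cesa-Bianchi, Mansour and Stoltz (2007), with one rate per expert as in Gaillard, Stoltz and van Erven (2014). Borsos, Krause and Levy (2018) also learn a sampling distribution by online learning.

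**Lemma 2.** The estimate $\hat\mu_n$ is unbiased. Let $e_1,\dots,e_J$ be distinct experts whose domains partition $\mathcal X$. On $D_{e_j}$, set $m_*=m_{e_j}$, $b=b_{e_j}$ and $\varepsilon=2\gamma_{e_j}/b^2$. If $\int b/(1-\varepsilon)\,d\nu\le1$, then
$$n^2R_n\le n\int\frac{1+\varepsilon}{b}\big(s^2+(g-m_*)^2\big)\,d\nu+\sum_{j}\frac{\log(1/\pi_{e_j})}{\gamma_{e_j}}+\sum_e\frac{\pi_e}{\gamma_e}.$$

The proof is in Appendix E.

### 4.3 The algorithm

We run the sampling scheme with one expert for each choice of:

- a level $a$ and a number $Z\in\{\frac1n,\frac2n,\dots,3\}$;
- a nonempty list of sketches, of total size $\ell_e\le n^2$;
- two numbers $\tilde\mu,\tilde\sigma\in\{0,\frac1n,\dots,1\}$ for each piece of the last sketch.

The domain $D_e$ consists of the points covered by the last sketch and by no earlier one. On each piece we set
$$m_e=\tilde\mu,\qquad b_e=\frac{\tilde\sigma+a}{Z},\qquad \gamma_e=\frac{a^2}{4Z^2}.$$
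There are at most $n^{C\ell}$ experts with $\ell_e=\ell$, and $1/\gamma_e\le36n^2$. We take $\pi_e=n^{-C_1\ell_e}$, with $C_1=C_1(d)$ large enough that $\sum_e\pi_e/\gamma_e\le1$.

### 4.4 Main result

**Theorem 2.** On every convex body, under Assumption 1, the algorithm is unbiased and
$$R_n\le\frac1n\inf_{\mathcal N\text{ convex}}\Big(\Sigma_{\mathcal N}+C\,\frac{\log^{4/3}n}{n^{\beta_d}}\sum_{S\in\mathcal N}w_S^{2/3}\Big)^2 .$$

The proof is in Appendix F. Together with Theorem 1, this determines the exponent.

**Corollary 1.** On the ball, for every $d\ge2$,
$$c\,n^{-\beta_d}\le r_n(\mathcal X)\le C\,n^{-\beta_d}\log^{4/3}n .$$

### 4.5 Discussion

**Why dimension five:** The ball has about $h^{-(d-1)}$ disjoint caps of measure $h^{d+1}$. Their contribution to $\sum w^{2/3}$ is $h^{-(d-5)/3}$, which stays bounded exactly when $d\le5$. In higher dimension, a partition can cut off a sparse subset of the caps and keep a bounded penalty. The benchmark is then charged for this subset only, while the learner pays for all the caps.

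**The loss comes from adaptation:** If a partition is given in advance, one can take $r=\bar n^{-1/3}$ and use as sketch its strata of measure at least $v_a$. There are at most $\rho\bar na^2$ of them, and they leave measure at most $\rho/a$ uncovered. Appendix F then gives the exponent $1/3$ for that partition in every dimension. Not knowing the partition changes the second-order term of the risk from $n^{-4/3}$ to $n^{-1-\beta_d}$, which approaches $n^{-8/7}$ as $d$ grows.

**Scope:** The algorithm uses exponentially many experts, so Theorem 2 concerns the number of evaluations and not the running time. Its output is an importance-sampling estimate with a control variate. It assumes bounded observations, whereas MC-ULCB allows sub-Gaussian noise. The lower bounds use bounded functions whose standardised noise is also bounded.

## Conclusion

The oracle inequality for hierarchical partitions extends to all convex partitions of all convex domains, up to logarithmic factors, if and only if $d\le5$. In higher dimension the worst-case exponent is $(d+7)/(7d+1)$, and the ball attains it. We have not determined the logarithmic factor, nor the exponent of the cube for $d\ge6$. In particular, we do not know whether the cube keeps the exponent $1/3$ for $6\le d\le10$.

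## References

- Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35.
- Borsos, Z., Krause, A. and Levy, K. Y. (2018). Online variance reduction for stochastic optimization. *COLT*.
- Carpentier, A. and Munos, R. (2012). Minimax number of strata for online stratified sampling given noisy samples. *ALT*. arXiv:1205.4095.
- Carpentier, A. and Munos, R. (2013). Toward optimal stratification for stratified Monte-Carlo integration. *ICML*. arXiv:1303.2892.
- Carpentier, A., Munos, R. and Antos, A. (2015). Adaptive strategy for stratified Monte Carlo sampling. *JMLR* 16.
- Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.
- Chazelle, B. (1984). Convex partitions of polyhedra: a lower bound and worst-case optimal algorithm. *SIAM J. Comput.* 13.
- Chopin, N., Wang, H. and Gerber, M. (2025). Adaptive stratified Monte Carlo using decision trees. arXiv:2501.04842.
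- Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.
- Etoré, P., Fort, G., Jourdain, B. and Moulines, E. (2011). On adaptive stratification. *Ann. Oper. Res.* 189.
- Etoré, P. and Jourdain, B. (2010). Adaptive optimal allocation in stratified sampling methods. *Methodol. Comput. Appl. Probab.* 12.
- Freund, Y., Schapire, R. E., Singer, Y. and Warmuth, M. K. (1997). Using and combining predictors that specialize. *STOC*.
- Gaillard, P., Stoltz, G. and van Erven, T. (2014). A second-order bound with excess losses. *COLT*.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Nagy, S., Schütt, C. and Werner, E. M. (2019). Halfspace depth and floating body. *Statistics Surveys* 13. arXiv:1809.10925.
- Noarov, G., Fogliato, R., Bertran, M. and Roth, A. (2025). Stronger Neyman regret guarantees for adaptive experimental design. arXiv:2502.17427.

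---

# Supplementary Material

## A. Proof of Lemma 1

By conditioning on the seed, we may assume that the algorithm is deterministic. The data are then an element of $\{0,1\}^n$. Let $T$ be the number of samples in $B$, and let $U$ be the sum of their values. Let $I\le n-T$ be the number of sets $E_i$ that are visited.

**Step 1. The posterior.** The likelihood is $\theta^U(1-\theta)^{T-U}$ times a function of the visited $\xi_i$. Given the data, $\theta$ and the unvisited $\xi_i$ are therefore independent, and the latter keep their prior law. Let $\hat\theta$ be the posterior mean of $\theta$. The average risk is at least the expected posterior variance of $\mu$. Since $v^2q(1-q)\ge1/(2n^2)$,
$$\mathbb ER_n\ge\nu(B)^2\,\mathbb E(\hat\theta-\theta)^2+\frac{M-\mathbb EI}{2n^2}.\tag{3}$$

**Step 2. The noisy stratum.** We use a weighted van Trees argument (Gill and Levit, 1995). Let $V=\theta(1-\theta)$, and let $P_\theta$ be the probability of the data given $\theta$. Then
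$$\partial_\theta(V\varphi P_\theta)=\zeta\,\varphi P_\theta,\qquad\text{where }\zeta=U-T\theta+(V\varphi)'/\varphi .$$
Since $\varphi$ vanishes at the endpoints, integration by parts gives $\mathbb E[(\hat\theta-\theta)\zeta]=\mathbb EV$.

Given $(\theta,\xi)$, the variable $U-T\theta$ is a sum of martingale differences, with mean $0$ and variance $V\,\mathbb E[T\mid\theta,\xi]$. Also $\int((V\varphi)')^2/\varphi<\infty$ and $V\ge3/16$. Hence
$$\mathbb E\zeta^2\le\mathbb E[VT]+C\le n\,\mathbb EV-\tfrac3{16}\mathbb EI+C .$$
By the Cauchy–Schwarz inequality,
$$\mathbb E(\hat\theta-\theta)^2\ge\frac{(\mathbb EV)^2}{\mathbb E\zeta^2}\ge\frac{2\,\mathbb EV}n-\frac{\mathbb E\zeta^2}{n^2}\ge\frac{\mathbb EV}n+\frac{\frac3{16}\mathbb EI-C}{n^2}.$$
Insert this in (3) and use $\frac3{16}\nu(B)^2\le\frac12$. ∎

## B. Proof of Theorem 1

**Step 1. Reduction.** In each example below, $\nu(B)\ge c$ and $M\to\infty$. For every $\xi$ we exhibit a convex partition $\mathcal N_\xi$ that has $B$ as a stratum, and such that $F$ is constant on each other stratum. Thus $\Sigma_{\mathcal N_\xi}=\Sigma\le\frac12$.

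Let $\bar G^2=\mathbb EG_{\mathcal N_\xi}^2$. If (1) holds with some $r$, then Lemma 1 gives $r\bar G+r^2\bar G^2\ge cM/n$. Since $M/n\le1/(nv)\le1$, we get
$$r_n(\mathcal X)\ge\frac{cM}{n\bar G}.\tag{4}$$
We write $\kappa=\sum_i\xi_i$, so that $\mathbb E\kappa^2\le(Mq)^2+Mq$.

**Step 2. Slabs: proof of (i).** Let $B$ be the intersection of $\mathcal X$ with a half-space, with $\nu(B)=\frac12$. Cut the rest into $M=\lfloor n^{2/3}\rfloor$ parallel slabs of measure $v=1/(2M)$. Then $Mq\le4$. Merging consecutive slabs with equal $\xi_i$ gives a convex partition with at most $2\kappa+2$ strata. Hence $\bar G\le C$, and (4) gives (i).

**Step 3. Caps: proof of (ii) for the risk.** Let $\mathcal X$ be the unit ball, $B=\{x\in\mathcal X:x_1\le0\}$ and $h=n^{-6/(7d+1)}$. Choose $M\asymp h^{-(d-1)}$ unit vectors $z_i$ with first coordinate at least $\frac12$ and mutual distances at least $4h$. Set
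$$E_i=\{x\in\mathcal X:\langle x,z_i\rangle>1-h^2\}.$$
These are the caps used in entropy lower bounds for convex sets (Dudley, 1974). Here only a sparse subset of them is active.

Each $E_i$ lies within distance $\sqrt2h$ of $z_i$. The caps are therefore disjoint and contained in $\{x_1\ge\frac14\}$. Their common measure is $v\asymp h^{d+1}$, so
$$q\asymp h^{(d-5)/3}\to0,\qquad Mq\asymp v^{-2/3},\qquad M/n\asymp n^{-(d+7)/(7d+1)}.$$

Let $\mathcal N_\xi$ consist of $B$, the caps with $\xi_i=1$, and the remaining set. The remaining set is the intersection of the ball with half-spaces, so it is convex. We have $G_{\mathcal N_\xi}\le2+\kappa v^{2/3}$. Thus $\bar G\le C$, and (4) gives the bound on $r_n(\mathcal X)$.

For (2), clip the estimate to $[0,1]$. This does not increase the risk and ensures $R_n\le1$. By Chernoff's bound, $\mathbb P(\kappa>2Mq)\le e^{-Mq/3}=o(n^{-2})$. Lemma 1 then yields a pair $(\theta,\xi)$ with $\kappa\le2Mq$ and $R_n-\Sigma^2/n\ge cM/n^2$.

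**Step 4. Proof of (ii) for the pseudo-risk.** Use the same caps and the same law of $\xi$, but fix $\theta=\frac12$, so that $\Sigma=\frac14$. Let $\eta=1/(4n)$. For each returned stratum $S$, set
$$b_S=\nu(S\cap B),\qquad \Gamma_S=\frac{w_S^2\sigma_S^2}{T_S}+\eta^2T_S .$$
Then $L_n-\Sigma^2/n=\sum_S(\Gamma_S-\eta b_S)$. Since $w_S\sigma_S^2\ge b_S/4$, we have $\Gamma_S\ge2\eta w_S\sigma_S\ge\eta\sqrt{w_Sb_S}$. Thus $\eta b_S\le\sqrt{b_S/w_S}\;\Gamma_S$.

Suppose $S$ contains a point of a cap. The homothety of ratio $1/10$ centred at that point maps $S$ into $S\setminus B$. Hence $b_S/w_S\le1-10^{-d}$. Writing $\sum'$ for the sum over the strata that meet a cap, we obtain
$$L_n-\Sigma^2/n\ge c\,{\sum}'\,\Gamma_S .$$

We bound this sum in two ways. First, $\sum'\Gamma_S\ge I/(16n^2)$, where $I$ is the number of visited caps.

Second, let $u_Sv$ be the measure of the part of $S$ that lies in unvisited caps. We have
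$$w_S^2\sigma_S^2\ge\tfrac12\iint_{S\times S}(g(x)-g(x'))^2\,d\nu(x)\,d\nu(x').$$
Keep only the pairs that lie in distinct unvisited caps. They have measure at least $v^2u_S(u_S-1)_+$, and the integrand has conditional mean $2q(1-q)$ on them. Therefore
$$n^2\,\mathbb E[\Gamma_S\mid\text{data}]\ge\frac{u_S(u_S-1)_+}{2T_S}+\frac{T_S}{16}\ge\frac{u_S}{32}.$$
The last inequality uses $T_S\ge1$ if $u_S\le2$, and the arithmetic-geometric mean inequality otherwise.

Since $\sum'u_S=M-I$, averaging the two bounds gives $\mathbb E\sum'\Gamma_S\ge M/(64n^2)$. As $L_n\le1$, we conclude as in Step 3.

**Step 5. A saddle: proof of (iii).** We create many caps inside the domain by letting two families of strata cross along a saddle, in the spirit of Chazelle (1984).

The body $\mathcal X$ contains the centred cube of side $1/\sqrt d$. Its complement in $\mathcal X$ splits into $2d$ convex sets. We take the first to be $B=\{x\in\mathcal X:x_1>1/(2\sqrt d)\}$. Both $B$ and the cube have measure at least $c$. After rescaling, the cube has coordinates $x,x'\in[0,1)^5$ and $t\in[-7,7]$, and $d-11$ further coordinates that play no role.

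Let $h=1/\lceil n^{6/73}\rceil$. Tile $[0,1)^5$ by half-open cubes $Q_z$ with side $h$ and centres $z$. Define
$$l_z(x)=|x|^2-|x-z|^2,\qquad f=\max_z l_z .$$
Each $l_z$ is affine, so $f$ is convex, and $f=l_z$ on $Q_z$. The $2h^{-5}$ sets
$$A^+_{z'}=\{x'\in Q_{z'},\ t\ge f(x)-l_{z'}(x')\},\qquad A^-_z=\{x\in Q_z,\ t<l_z(x)-f(x')\}$$
are convex. They partition the cube, since they lie on either side of the surface $t=f(x)-f(x')$.

For every centre $z'$, and every $z$ in a $3h$-separated set of $\asymp h^{-5}$ centres, let
$$E_{z,z'}=A^+_{z'}\cap\{t<l_z(x)-l_{z'}(x')+h^2\}.$$
On this set $f(x)<l_z(x)+h^2$, so $|x-z|^2<h^2+\frac54h^2$, that is, $|x-z|<3h/2$. These sets are therefore disjoint. Their extent in $t$ is at most $h^2$, with equality above $Q_z\times Q_{z'}$. We thus have $M\asymp h^{-10}$ sets with measures in $[v,Cv]$, where $v\asymp h^{12}$. This gives $q\asymp h^{1/3}$.

Each $E_{z,z'}$ is cut from $A^+_{z'}$ by a half-space. Making the active ones into separate strata therefore gives a convex partition $\mathcal N_\xi$. By concavity,
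$$G_{\mathcal N_\xi}\le2d+(2h^{-5})^{1/3}+C\kappa h^8 .$$
Since $Mqh^8\asymp h^{-5/3}$, we get $\bar G\le Ch^{-5/3}$. By (4),
$$r_n(\mathcal X)\ge c\,h^{-10+73/6+5/3}=c\,h^{23/6}\asymp n^{-23/73}.\qquad∎$$

## C. Preliminary results on convex sets

We use the following theorem of Dudley (1974). Let $0<\delta\le1$, and consider a convex body contained in a ball of radius $d$. There is an intersection of at most $C\delta^{-(d-1)/2}$ closed half-spaces that contains the body and lies in its $\delta$-neighbourhood.

**Lemma 3.** Let $S\subset\mathcal X$ be convex with $\nu(S)>0$, and let $k\ge1$ be real. There are intersections $I\subset S\subset O$ of at most $Ck$ closed half-spaces each, such that
$$\nu(O\setminus I)\le C\nu(S)\,k^{-2/(d-1)}.$$
They can be taken to be grid polytopes if $Ckn^{-2}$ is added to the bound.

*Proof.* By an affine map, which preserves ratios of volumes, place $\bar S$ between the centred balls of radii $1$ and $d$. Dudley's theorem with $\delta=k^{-2/(d-1)}$ gives $S\subset O\subset(1+\delta)\bar S$. Take $I=O/(1+2\delta)$. It lies in the interior of $S$, and $\operatorname{vol}(O\setminus I)\le C\delta\operatorname{vol}(S)$.

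For the last claim, return to the original coordinates. Replace each half-space $H$ by $H^-$ in $I$, and by $H^+$ in $O$. ∎

When $A$ is convex, the next bound is the classical estimate of the wet part (Bárány and Larman, 1988). We need it for arbitrary $A$.

**Lemma 4.** Let $A$ be a measurable subset of a compact convex set $P\subset\mathcal X$, and let $w=\nu(P)$. For every $v>0$,
$$\nu\big(A\setminus\operatorname{core}_v(A)\big)\le C\,w^{(d-1)/(d+1)}\,v^{2/(d+1)}.$$

*Proof.* We may assume $v\le w$. Let $P_v$ be the intersection of the closed half-spaces $H$ with $\nu(A\setminus H)\le v$. It is a convex subset of $P$.

Let $E$ be a closed half-space disjoint from $P_v$. The compact convex sets $E\cap P\cap H$, with $H$ as above, have empty intersection. By Helly's theorem, some $d+1$ of them already do. Hence $\nu(A\cap E)\le(d+1)v$. By taking increasing unions, the same holds for open half-spaces disjoint from $P_v$.

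If $\nu(P_v)=0$, then $P_v$ lies in a hyperplane, and $\nu(A)\le2(d+1)v$. Otherwise, apply Lemma 3 to $P_v$. The complement of $O$ is a union of at most $Ck$ open half-spaces disjoint from $P_v$. Therefore
$$\nu(A\setminus P_v)\le Cwk^{-2/(d-1)}+Ckv .$$
Choose $k=(w/v)^{(d-1)/(d+1)}$. ∎

## D. Proof of Proposition 1

**Step 1. Scales.** Write $G=G_{\mathcal N}$, $y=a/r\ge1$ and $\Lambda=\bar nr^3\ge1$. Then
$$v:=v_a=(\Lambda y^2)^{-3/2}\ge n^{-3/2},\qquad \ell:=\rho\bar na^2=G\Lambda y^2=Gv^{-2/3}\in[1,n].$$
We need size at most $C\ell$, uncovered measure at most $CG/y$, and mislabelled measure at most $Gr^2y$. Note that $\ell n^{-2}\le1/n\le G/y$, so rounding $C\ell$ half-spaces is affordable.

If $d\le5$, then $\Lambda=1$. If $d\ge6$, set $\lambda=\bar n^{8/(7d+1)}$, so that
$$\Lambda=\lambda^{(d-5)/2},\qquad y\le1/r=\lambda^{(d+7)/8}.\tag{5}$$
Call a stratum *small* if $w_S<v$, *large* if $d\ge6$ and $yw_S^{1/3}>\lambda$, and *medium* otherwise. No stratum is both small and large. The small strata have total measure at most
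$$Gv^{1/3}=\frac{G}{y\sqrt\Lambda}\le\frac Gy.\tag{6}$$
They receive no piece.

**Step 2. Medium strata.** For a medium stratum $S$, let $z=yw_S^{1/3}$ and $k_S=(w_S/v)^{2/3}=\Lambda z^2\ge1$. We claim that $k_S\ge z^{(d-1)/2}$. For $d\le5$, this holds because $\Lambda=1$ and $z\ge1$. For $d\ge6$, it follows from $z\le\lambda$ and (5). Hence
$$w_Sk_S^{-2/(d-1)}\le w_S/z=w_S^{2/3}/y .$$
Moreover $\sum_S k_S\le\ell$. Lemma 3 thus gives grid polytopes $I_S\subset S\subset O_S$, using at most $C\ell$ half-spaces in all, with
$$\sum_{S\text{ medium}}\nu(O_S\setminus I_S)\le CG/y .\tag{7}$$
We make $I_S$ a piece with label $S$, and set $O=\bigcup_{S\text{ medium}}O_S$. For $d\le5$ there are no large strata, and the proof is complete. From now on $d\ge6$.

**Step 3. Separating the large strata.** Their number $K$ satisfies both $K\le G(y/\lambda)^2$ and $K\le(y/\lambda)^3$. By (5),
$$K^2\le Gy^5\lambda^{-5}=\ell\,y^3\lambda^{-(d+5)/2}\le\ell\,\lambda^{3(d+7)/8-(d+5)/2}\le\ell .$$

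Fix one separating hyperplane for each pair of large strata. For a large $S$, this gives $K-1$ closed half-spaces $H\supset S$. Let $P_S$ be the intersection of the corresponding $H^-$ with the outer grid polytope that Lemma 3 gives for $S$ and $k=1$. The sets $P_S$ are pairwise disjoint, $P_S$ meets no large stratum other than $S$, and
$$\nu(P_S)\le Cw_S,\qquad \nu(S\setminus P_S)\le Kn^{-2}.$$

Let $A_S=P_S\setminus O$. These sets are disjoint from each other and from the medium pieces. Up to null sets, $A_S\setminus S$ lies in the union of the small strata. By (6) and (7),
$$\sum_{S\text{ large}}\nu(A_S\setminus S)\le Gv^{1/3},\qquad\sum_{S\text{ large}}\nu(S\setminus A_S)\le CG/y .\tag{8}$$
The set $O$ is listed only once in the sketch, although every large stratum uses it. The size so far is therefore at most $C\ell$.

**Step 4. The case $y\ge\lambda^{3/2}$.** Use $A_S$ as the piece with label $S$. By (6), (7) and (8), the uncovered measure is at most $CG/y$. By (5), $r^2\sqrt\Lambda=\lambda^{-3}\ge y^{-2}$. The mislabelled measure is therefore at most $G/(y\sqrt\Lambda)\le Gr^2y$.

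**Step 5. The case $y<\lambda^{3/2}$.** We trim the sets $A_S$. As long as there are a large $S$ and $H\in\mathcal H$ with $H\supset S$ and $\nu(A_S\setminus H)>v$, replace $P_S$ by $P_S\cap H$ and update $A_S$. Each such step leaves $A_S\cap S$ unchanged, and lowers the first sum in (8) by more than $v$. There are thus at most $Gv^{-2/3}=\ell$ steps, and the size remains at most $C\ell$.

At the end, every closed half-space $H\supset S$ satisfies
$$\nu(A_S\setminus H)\le\nu(A_S\setminus H^+)+n^{-2}\le2v .$$
Hence $\operatorname{core}_{2v}(A_S)\subset\bar S$. We use this core as the piece with label $S$. The mislabelled measure is then zero.

By Lemma 4, passing to the cores uncovers an additional measure of at most
$$C\sum_{S\text{ large}}w_S^{(d-1)/(d+1)}v^{2/(d+1)}\le CG\,v^{2/(d+1)},$$
since $(d-1)/(d+1)\ge2/3$. Finally, $y<\lambda^{3/2}$ gives
$$v=\lambda^{-3(d-5)/4}y^{-3}\le y^{-(d+1)/2}.$$
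The additional measure is therefore at most $CG/y$. ∎

## E. Proof of Lemma 2

Within a round, all functions are evaluated at $X$. We always have $Qp\le1$ and $\phi(p/b_e)\le2p^2/b_e^2$. Thus $\Delta_e=\Delta_e^+-\Delta_e^-$, where
$$\Delta_e^+=\phi(p/b_e)\,Q^2\quad\text{and}\quad\Delta_e^-=\phi(p/b_e)\,\frac{(Y-m_e)^2}{p^2}\quad\text{both lie in }[0,2/b_e^2].\tag{9}$$
In particular $|\gamma_e\Delta_e|\le\frac12$. The weights stay positive, and all the variables below are bounded.

Given the past, each recorded value has mean $\mu$. Hence $\hat\mu_n$ is unbiased. By orthogonality of martingale differences,
$$n^2R_n\le\mathbb E\sum_{t=1}^n\frac{(Y_t-m_t(X_t))^2}{p_t(X_t)^2}.\tag{10}$$

**Step 1. Upper bound on a potential.** Let $\Psi=\sum_e\gamma_e^{-1}\log(1+W_e)$, so that $\Psi_0\le\sum_e\pi_e/\gamma_e$. Let $\Omega=\sum_e\omega_e(X,p(X))$. By $\log(1+x)\le x$ and Jensen's inequality, the increase of $\Psi$ in one round is at most
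$$\sum_{e:\,X\in D_e}\frac{W_e}{1+W_e}\Delta_e\le\Omega\Big(Q^2-\frac{(Y-m)^2}{p^2}\Big).$$
There are three cases.

- If $p=\bar p$, then $\Omega=1$.
- If $p>\bar p$, then $\Omega>1$ and $Q=0$, so the bracket is nonpositive.
- If $p<\bar p$, then $\Omega<1$ and $Qp=1$, so the bracket is nonnegative.

In each case the bound remains true with $\Omega$ replaced by $1$. Summing over the rounds and using (10),
$$n^2R_n\le\Psi_0-\mathbb E\Psi_n+\mathbb E\sum_tQ_t^2 .\tag{11}$$

**Step 2. Lower bound on the potential.** We have $\Psi\ge\sum_j\gamma_{e_j}^{-1}\log W_{e_j}$. In each round exactly one of the $e_j$, say $e$, is updated. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, together with (9), this sum increases by
$$\gamma_e^{-1}\log(1+\gamma_e\Delta_e)\ge(1-\varepsilon)\Delta_e^+-(1+\varepsilon)\Delta_e^- .$$

At every point,
$$(1-\varepsilon)\,p\,\phi(p/b)\ge2p-\frac b{1-\varepsilon}.$$
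For $p\ge b/2$ this is the arithmetic-geometric mean inequality. For $p<b/2$ the right side is negative. Since $\int p\,d\nu=1$ and $\int b/(1-\varepsilon)\,d\nu\le1$, the conditional mean of $(1-\varepsilon)\Delta_e^+$ given the past is at least $Q^2$.

Since $\phi(z)\le z$, the conditional mean of $(1+\varepsilon)\Delta_e^-$ is at most
$$V_*:=\int\frac{1+\varepsilon}b\big(s^2+(g-m_*)^2\big)\,d\nu .$$
Therefore
$$\mathbb E\Psi_n\ge\sum_j\frac{\log\pi_{e_j}}{\gamma_{e_j}}+\mathbb E\sum_tQ_t^2-nV_* .$$
Inserting this in (11) proves the lemma. ∎

## F. Proof of Theorem 2

Fix a convex partition $\mathcal N$ and let $\rho=rG_{\mathcal N}\ge n^{-1/3}$. We show that
$$\sqrt{nR_n}\le\Sigma_{\mathcal N}+C\rho\log n .\tag{12}$$
This suffices, because $r\log n\le n^{-\beta_d}\log^{4/3}n$. We may assume $\rho\le1$, since the case $\rho>1$ follows from (12) for the partition $\{\mathcal X\}$.

**Step 1. Layers.** Let $a_1<\dots<a_J=1$ be the levels in $[\rho,1]$. Then $a_1\le2\rho$ and $J\le C\log n$. For $j<J$, take the labelled sketch of Proposition 1 at level $a_j$. For $j=J$, take the sketch whose only piece is $\mathcal X$, with any label.

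Let $D_j$ be the set of points covered by the $j$-th sketch and by no earlier one. These sets partition $\mathcal X$. For $j\ge2$, the points of $D_j$ are uncovered at level $a_j/2$. Hence, for every $j$,
$$\nu(D_j)\le C\rho/a_j,\qquad\nu(\text{points of }D_j\text{ mislabelled by sketch }j)\le C\rho a_j .\tag{13}$$
For $j=1$, the first bound follows from $a_1\le2\rho$. For $j=J$, the second bound follows from the first.

**Step 2. The comparison experts.** On a piece with label $S$, let $\tilde\mu$ and $\tilde\sigma$ be $\mu_S$ and $\sigma_S$ rounded up to multiples of $1/n$. View $\tilde\mu$, $\tilde\sigma$ and $a$ as functions on $\mathcal X$, using on $D_j$ the $j$-th sketch and the level $a_j$. Let $Z\le3$ be $\int(\tilde\sigma+2a)\,d\nu$ rounded up to a multiple of $1/n$. By (13),
$$Z\le\Sigma_{\mathcal N}+C\rho\log n .\tag{14}$$
Let $e_j$ be the expert defined by $a_j$, $Z$, the first $j$ sketches and these rounded values. Its domain is $D_j$.

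In the notation of Lemma 2, $\varepsilon=a^2/(2(\tilde\sigma+a)^2)$. Thus $\varepsilon\le\frac12$ and $\varepsilon(\tilde\sigma+a)\le a/2$. It follows that
$$\frac b{1-\varepsilon}\le(1+2\varepsilon)b\le\frac{\tilde\sigma+2a}Z,\qquad\frac{1+\varepsilon}b\le\frac Z{\tilde\sigma+a/2}.$$
The first inequality shows that Lemma 2 applies.

**Step 3. The variance term.** Consider the integral of $\big(s^2+(g-\tilde\mu)^2\big)/(\tilde\sigma+a/2)$. The points correctly labelled $S$ lie in $S$, so they contribute at most
$$w_S\,\frac{\sigma_S^2+n^{-2}}{\sigma_S+1/(2n)}\le w_S\Big(\sigma_S+\frac2n\Big).$$
On the mislabelled points of $D_j$, the integrand is at most $2/a_j$. By (13), they contribute at most $C\rho$ for each $j$. Hence
$$V_*\le Z\,(\Sigma_{\mathcal N}+C\rho\log n).$$

**Step 4. The complexity term.** The first $j$ sketches have total size at most
$$C\sum_{i\le j}\rho\bar na_i^2\le C\rho\bar na_j^2\le n^2 .$$
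So $e_j$ is one of the experts of the algorithm, and $\log(1/\pi_{e_j})\le C\rho na_j^2$. Since $\gamma_{e_j}=a_j^2/(4Z^2)$ and $Z\le3$,
$$\sum_j\frac{\log(1/\pi_{e_j})}{\gamma_{e_j}}\le CZ\rho\,n\log n .$$

Lemma 2 now gives
$$nR_n\le Z\,(\Sigma_{\mathcal N}+C\rho\log n)+\frac1n .$$
With (14) and $1/n\le\rho^2$, this is (12). ∎
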